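\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\So}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{Input-Constrained Spatiotemporal Tubes for Euler--Lagrange Systems:\\ A Short Proof under Corrected Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Upadhyay, Das and Jagtap proposed a bounded feedback that confines an unknown Euler--Lagrange system to a moving ball, and so carries it past moving obstacles to a target in finite time. This paper gives a short, self-contained proof of their theorem for the same tube and controller. We examine each constraint where it is violated, so that the feedback is saturated. Obstacle avoidance, velocity tracking and confinement then become three applications of one elementary lemma. The setting has bounded drift and disturbance, spherical obstacles of bounded speed that eventually stay away from the tube, and two feasibility inequalities. The printed theorem needs four corrections, on which its original proof also depends: an initial velocity error inside the funnel, diagonal dominance of the inverse inertia, and two repairs to an acceleration constant. One planar example shows that the theorem is false if any of the four is omitted. We prove the corrected theorem in full, with a smaller torque requirement than the repaired original argument gives.
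\end{abstract}

\section{Introduction}
A robot that moves among obstacles has limited actuators, and its model is seldom known exactly. A safety guarantee for such a robot is useful only if its hypotheses and its proof can be checked. This paper simplifies the proof of one such guarantee.

Prescribed performance control \cite{PPC} keeps a tracking error inside a chosen funnel without identifying the plant. When the input saturates, results of this kind require a feasibility inequality, as in the funnel controllers of \cite{HIR,Hackl}. Das and Jagtap \cite{DJ} gave a two-stage bounded controller for Euler--Lagrange (EL) systems, and Das, Sawarkar and Jagtap \cite{VCZ} used this design to confine the state to a moving ball of fixed radius.

Spatiotemporal tubes (STTs) \cite{STT} encode a reach-avoid-stay task in a moving set. In \cite{RT} this set is a ball whose center and radius react to the obstacles. Upadhyay, Das and Jagtap \cite{UDJ} joined the two lines of work. Their main result \cite[Theorem~4.3]{UDJ} asserts confinement to the tube and completion of a finite-time reach-avoid-stay (FT-RAS) task within the input limits. Its proof, the only one we know, uses Lyapunov theory and the finite-time stability theorem of \cite{BB} for the tube. For the controller it follows \cite{DJ}, taking limits at a first exit through the tube boundary, the upper funnel boundary and the lower funnel boundary in turn.

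Invariance can also be proved by showing that the amount of violation cannot grow from zero. This idea is classical; see Redheffer's account \cite{Red} of the theorems of Bony and Brezis. It is used for barrier functions in \cite{KAC,MS}, and barriers formed by maxima and minima are treated in \cite{GCE}. We claim no novelty for this principle, and the tube and controller are those of \cite{UDJ}. The contributions are the following.
\begin{enumerate}
\item We derive all three invariance properties from one scalar lemma. The key estimate bounds the reference acceleration at \emph{every} state by an affine function of the speed, so no funnel bound has to be presupposed. Finite-time arrival follows by integrating one coordinate at a time.
\item We obtain every conclusion of \cite[Theorem~4.3]{UDJ}, with a smaller torque requirement than the repaired original argument gives. This is under four corrections: the initial velocity error lies in its funnel (C1), the inverse inertia is diagonally dominant (C2), and the acceleration constant contains the velocity gain (C3) and the true lower bound on the radius (C4).
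\item We show that none of the four corrections can be omitted, whatever controller is used. This example is not needed for the proof.
\end{enumerate}

\section{Preliminaries and Problem Formulation}
\subsection{Notations}
The Euclidean norm and its operator norm are written $\norm{\cdot}$, the closed ball with center $c$ and radius $r$ is $\B(c,r)$, and $\one=[1,\dots,1]^\top$. On vectors, $|z|$, the real cube root $z^{1/3}$ and the order $\preceq$ act by components. Solutions of differential equations are locally absolutely continuous, and relations involving time derivatives hold almost everywhere (a.e.).

\subsection{System Definition}
The plant is $M(x)\ddot x+V(x,\dot x)+G(x)=\tau+d(t)$, with $x\in\R^n$ and input limit $|\tau|\preceq\bar\tau$. With $V_M=-M^{-1}(V+G)$, it reads
\begin{equation}\label{eq:plant}
\dot x=v,\qquad \dot v=V_M+M^{-1}\tau+M^{-1}d .
\end{equation}
The terms $M,V,G,d$ are unknown apart from the following bounds.

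\begin{assumption}\label{as:drift}
There are $V_M^{\max},\bar d\in\R^n$ and $m_d>0$ with $|V_M|\preceq V_M^{\max}$ and $|M^{-1}d|\preceq m_d\bar d$.
\end{assumption}

\begin{assumption}\label{as:gain}
There is $\underline m>0$ such that, for every $i$ and every $\sigma\in\{-1,1\}$,
\[
|\tau|\preceq\bar\tau\ \text{ and }\ \tau_i=-\sigma\bar\tau_i
\quad\Longrightarrow\quad
\sigma(M^{-1}\tau)_i\le-\underline m\,\bar\tau_i .
\]
\end{assumption}

Assumption~\ref{as:drift} is contained in Assumptions 1 and 3 of \cite{UDJ}. Assumption~\ref{as:gain} is a weighted diagonal dominance of $M^{-1}$, and is correction (C2). It is the inequality applied in both cases of Stage~2 of the original proof. The printed assumption is $\underline m\bar\tau\preceq M^{-1}\bar\tau$, which is the same condition when $M$ is diagonal.

\subsection{Problem Formulation}
The unsafe set is $\U(t)=\bigcup_{j=1}^{n_o}\B(o_j(t),r_j)$, where each $o_j$ is Lipschitz with $\norm{\dot o_j}\le v_o$. An initial set $\So$, disjoint from $\U(0)$, and a target set $\T$ are given.

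\begin{definition}
A trajectory with $x(0)\in\So$ satisfies the \emph{FT-RAS task} if $x(t)\notin\U(t)$ for all $t\ge0$, and $x(t)\in\T$ for all $t$ from some finite time $t_c$ on.
\end{definition}

\begin{problem}
Show that, under feasibility conditions, the feedback of \cite{UDJ} keeps \eqref{eq:plant} in the tube of \cite{UDJ} and achieves the FT-RAS task with $|\tau|\preceq\bar\tau$.
\end{problem}

Our tool is the following form of Gronwall's inequality.

\begin{lemma}\label{lem:inv}
Let $f_1,\dots,f_N$ be locally absolutely continuous on $[0,T)$, let $f=\max_k f_k$ satisfy $f(0)\le0$, and let $K\ge0$. Suppose that for a.e.\ $t$ with $f(t)>0$, some index $k$ has $f_k(t)=f(t)$ and $\dot f_k(t)\le Kf(t)$. Then $f\le0$ on $[0,T)$.
\end{lemma}

\begin{proof}
The maximum $f$ is locally absolutely continuous. If $f_k(t)=f(t)$, then $f-f_k$ has a minimum at $t$, so $\dot f(t)=\dot f_k(t)$ when $t>0$ and both derivatives exist. Hence $\dot f\le Kf$ a.e.\ on $\{f>0\}$. If $f(b)>0$, let $a$ be the last zero of $f$ before $b$. Then $e^{-Kt}f(t)$ is nonincreasing on $[a,b]$, so $f(b)\le0$, a contradiction.
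\end{proof}

\section{Designing Spatiotemporal Tubes}\label{sec:tube}
This section recalls the tube $\Gamma(t)=\B(c(t),r(t))$ of \cite{UDJ} and proves its properties.

\subsection{Preliminaries of STT Design}
Fix balls $\B(s,d_S)\subseteq\So$ and $\B(\eta,d_T)\subseteq\T$, and parameters
\[
0<r_{\min}\le r_{\max}\le\min(d_S,d_T,r_a),\qquad
k_1,k_3,\epsilon>0,\qquad k_2\ge v_o,\qquad \nu>\frac{\ln2}{r_{\min}} .
\]
The clearances of the center are $\delta_j=\norm{c-o_j}-r_j$ and $\delta=\min_j\delta_j$.

\subsection{STT Center Dynamics}
The center starts at $c(0)=s$ and obeys
\begin{equation}\label{eq:center}
\dot c=\lambda k_1\gamma+(1-\lambda)(k_2m+k_3w),
\end{equation}
where
\[
\lambda=\min\Big(1,\frac{\delta-r_{\min}}{r_a}\Big),\qquad
\gamma=-\frac{(c-\eta)^{1/3}}{\sqrt{\norm{(c-\eta)^{1/3}}^2+\epsilon^2}},\qquad
m=\frac{c-o_j}{\norm{c-o_j}} .
\]
Here $j=j(t)$ is a nearest obstacle, so that $\delta_j=\delta$, and $w$ is a unit vector orthogonal to $m$. Note that $\norm\gamma\le1$. As in \cite{UDJ}, the tube is taken as given: $c$ is any solution of \eqref{eq:center} on $[0,\infty)$.

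\begin{assumption}\label{as:reach}
There is $t_1\ge0$ such that $\delta(t)-r_{\min}\ge r_a$ for all $t\ge t_1$.
\end{assumption}

\begin{remark}
This is Assumption~5 of \cite{UDJ}, with distance measured as in the proof there. Assumption~4 of \cite{UDJ} separates the obstacles and is invoked to have at most one of them act on the center. A sole acting obstacle is the nearest one, so \eqref{eq:center} covers that situation. We make no use of separation.
\end{remark}

\subsection{STT Radius Dynamics}
The radius is
\[
r=h(\delta),\qquad h(\xi)=-\frac1\nu\ln\big(e^{-\nu r_{\max}}+e^{-\nu\xi}\big).
\]
The proofs in \cite{UDJ} use this closed form, although the initial value is listed there as $r_{\max}$ rather than $h(\delta(0))$. The formula gives
\begin{equation}\label{eq:h}
h(\xi)<\min(r_{\max},\xi),\qquad 0<h'<1,\qquad
\underline r:=h(r_{\min})\ge r_{\min}-\frac{\ln2}{\nu}>0 .
\end{equation}

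\subsection{Theoretical Guarantee of FT-RAS Satisfaction}
\begin{theorem}\label{thm:tube}
Under Assumption~\ref{as:reach}, the tube defined above has the following properties.
\begin{enumerate}
\item[(i)] $\Gamma(0)\subseteq\So$, and there is a finite $t_c$ with $\Gamma(t)\subseteq\T$ for all $t\ge t_c$.
\item[(ii)] $\delta(t)\ge r_{\min}$ and $\Gamma(t)\cap\U(t)=\emptyset$ for all $t\ge0$.
\item[(iii)] $r(t)\ge\underline r>0$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $z=c-\eta$ and $D=(\norm{z^{1/3}}^2+\epsilon^2)^{1/2}$. After $t_1$ we have $\lambda=1$ and $\dot z_i=-k_1z_i^{1/3}/D$. So every $|z_i|$, and hence $D$, is nonincreasing. While $z_i\ne0$,
\[
\frac{d}{dt}|z_i|^{2/3}=-\frac{2k_1}{3D}\le-\frac{2k_1}{3D(t_1)} .
\]
Thus $c=\eta$ from $t_c=t_1+3D(t_1)^3/(2k_1)$ on. Both inclusions follow from $r<r_{\max}\le\min(d_S,d_T)$.

(ii) Take $f_j=r_{\min}-\delta_j$, so that $f=r_{\min}-\delta$. The ball $\B(s,d_S)$ misses $\U(0)$, so $f(0)\le0$. Where $f>0$ we have $\lambda=-f/r_a<0$, and the obstacle $j$ used in \eqref{eq:center} satisfies
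\[
\dot f_j=m^\top(\dot o_j-\dot c)\le v_o+|\lambda|k_1-(1+|\lambda|)k_2\le\frac{k_1}{r_a}f .
\]
Lemma~\ref{lem:inv} gives $\delta\ge r_{\min}$. Since $r<\delta$ by \eqref{eq:h}, the tube meets no obstacle.

(iii) The function $h$ is increasing, so $r=h(\delta)\ge h(r_{\min})$.
\end{proof}

\subsection{Bounds on STT Center and Radius Dynamics}
\begin{lemma}\label{lem:speed}
The tube satisfies $\norm{\dot c}\le\bar c:=\max\big(k_1,\sqrt{k_2^2+k_3^2}\big)$ and $|\dot r|\le\bar r:=\bar c+v_o$.
\end{lemma}

\begin{proof}
Since $\delta\ge r_{\min}$, we have $\lambda\in[0,1]$. So \eqref{eq:center} is a convex combination of two vectors of norm at most $\bar c$. Each $\delta_j$ is then $\bar r$-Lipschitz, and so are $\delta$ and $h(\delta)$.
\end{proof}

\section{Controller Synthesis}
\subsection{Control Design}
A \emph{bounded transformation} is a nondecreasing $C^1$ function on $\R$ that vanishes at $0$ and equals $\operatorname{sign}\xi$ for $|\xi|\ge1$. Fix such functions $\Psi,\Psi_1,\dots,\Psi_n$, and constants $\alpha,\beta$ with $|\Psi'(\xi)|\le\alpha$ and $|\xi\Psi'(\xi)|\le\beta$ for all $\xi$. The controller of \cite{UDJ} has two stages.

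\medskip\noindent\textbf{Stage 1.} The reference velocity is
\begin{equation}\label{eq:vr}
v_r=-\bar v\,\Phi(y),\qquad y=\frac{x-c}{r},\qquad
\Phi(y)=\Psi(\norm y)\frac{y}{\norm y},\quad \Phi(0)=0,
\end{equation}
with gain $\bar v>0$. In particular $\norm{v_r}\le\bar v$.

\medskip\noindent\textbf{Stage 2.} Let $e=v-v_r$ and $\rho_i(t)=(p_i-q_i)\exp(-\mu_it)+q_i$, where $0<q_i<p_i$ and $\mu_i\ge0$. The input is
\begin{equation}\label{eq:tau}
\tau_i=-\bar\tau_i\,\Psi_i(e_i/\rho_i),\qquad i=1,\dots,n .
\end{equation}

The next estimate requires neither $x\in\Gamma$ nor $|e|\preceq\rho$.

\begin{lemma}\label{lem:acc}
Along any solution of \eqref{eq:plant}, $v_r$ is locally absolutely continuous and
\[
\norm{\dot v_r}\le\frac{\bar v}{\underline r}\Big(\alpha(\norm v+\bar c)+\beta\bar r\Big).
\]
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:phi}, $\Phi$ is $C^1$ with $\norm{D\Phi(y)}\le\alpha$ and $\norm{D\Phi(y)y}\le\beta$. The chain rule gives
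\[
\dot v_r=-\frac{\bar v}{r}\,D\Phi(y)\,(v-\dot c-\dot r\,y).
\]
Now use $r\ge\underline r$ and Lemma~\ref{lem:speed}.
\end{proof}

\subsection{Feasibility Condition}
The two conditions of \cite{UDJ} are
\begin{align}
\bar v&\ge\norm p+\bar c+\bar r,\label{eq:F1}\\
\underline m\,\bar\tau_i&\ge V^{\max}_{M,i}+m_d\bar d_i+\mu_i(p_i-q_i)+a_r,\qquad i=1,\dots,n.\label{eq:F2}
\end{align}
We allow any acceleration constant
\begin{equation}\label{eq:ar}
a_r\ge a_*:=\frac{\bar v}{\underline r}\,(\alpha W+\beta\bar r),\qquad W:=\bar v+\norm p+\bar c .
\end{equation}

\begin{remark}\label{rem:const}
Let $\theta$ bound $|\Psi(\xi)/\xi|$. The constant printed in \cite{UDJ} and its repaired form are
\[
a_r^{\rm pr}=\frac{(\alpha+\theta)W+\beta\bar r}{r_{\min}},\qquad
a_r^{\rm rep}=\frac{\bar v}{\underline r}\big((\alpha+\theta)W+\beta\bar r\big).
\]
The factor $\bar v$ is present in $\dot v_r$ but is lost in the proof of \cite[Lemma~4.1]{UDJ}; restoring it is (C3). That proof also uses $r\ge r_{\min}$, where only $r\ge\underline r$ has been shown; this is (C4).

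Since $a_r^{\rm rep}>a_*$, condition \eqref{eq:ar} always admits the repaired constant. It also admits the printed one if $\bar v\le1$ and $\nu r_{\min}\ge(\alpha+\beta+\theta)(\ln2)/\theta$. Indeed, \eqref{eq:F1} gives $\bar r\le W$, and then by \eqref{eq:h}
\[
\frac{\alpha W+\beta\bar r}{(\alpha+\theta)W+\beta\bar r}\le\frac{\alpha+\beta}{\alpha+\beta+\theta}\le\frac{\underline r}{r_{\min}} .
\]
\end{remark}

The main theorem follows. Its hypothesis $|e(0)|\preceq p$ is correction (C1). Such a condition is stated in \cite{DJ,VCZ} and used tacitly in \cite{UDJ}.

\begin{theorem}\label{thm:main}
Let the system \eqref{eq:plant} satisfy Assumptions~\ref{as:drift} and~\ref{as:gain}, and let $\Gamma$ be a tube as in Section~\ref{sec:tube} satisfying Assumption~\ref{as:reach}. Suppose that \eqref{eq:F1}--\eqref{eq:ar} hold, that $x(0)\in\Gamma(0)$, and that $|e(0)|\preceq p$. Then every solution on $[0,\infty)$ under the control law \eqref{eq:vr}--\eqref{eq:tau} satisfies
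\[
x(t)\in\Gamma(t),\qquad |e(t)|\preceq\rho(t),\qquad |\tau(t)|\preceq\bar\tau
\qquad\text{for all }t\ge0,
\]
and achieves the FT-RAS task.
\end{theorem}

\begin{proof}
The input bound holds because $|\Psi_i|\le1$.

\smallskip\noindent\textbf{Velocity.} Take $f_i=|e_i|-\rho_i$ and $f=\max_if_i$, so that $f(0)\le0$. Consider a time with $f>0$. From $|e|\preceq p+f\one$ we get $\norm v\le\bar v+\norm p+\sqrt n\,f$. Lemma~\ref{lem:acc} therefore gives
\[
\norm{\dot v_r}\le a_r+Kf,\qquad K=\sqrt n\,\alpha\bar v/\underline r .
\]
Choose $i$ with $f_i=f$ and put $\sigma=\operatorname{sign}e_i$. Since $|e_i|>\rho_i$, this input is saturated: $\tau_i=-\sigma\bar\tau_i$. Assumptions~\ref{as:drift} and~\ref{as:gain} and condition \eqref{eq:F2} yield
\begin{align*}
\dot f_i&=\sigma\dot v_i-\sigma\dot v_{r,i}-\dot\rho_i\\
&\le\big(V^{\max}_{M,i}+m_d\bar d_i-\underline m\,\bar\tau_i\big)+(a_r+Kf)+\mu_i(p_i-q_i)\le Kf .
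\end{align*}
By Lemma~\ref{lem:inv}, $|e|\preceq\rho\preceq p$ at all times.

\smallskip\noindent\textbf{Position.} Take $g=\norm{x-c}-r$, so that $g(0)\le0$. Where $g>0$, the reference is saturated: $v_r=-\bar vu$ with $u=(x-c)/\norm{x-c}$. By \eqref{eq:F1},
\[
\dot g=u^\top(v_r+e-\dot c)-\dot r\le-\bar v+\norm p+\bar c+\bar r\le0 .
\]
By Lemma~\ref{lem:inv}, $x(t)\in\Gamma(t)$ at all times. Theorem~\ref{thm:tube} now gives the FT-RAS task.
\end{proof}

\begin{remark}
The same estimates apply on any interval $[0,T)$, and they bound $(x,v)$ when $T$ is finite. Suppose that $M^{-1}$ and $V_M$ are continuous everywhere and that $d$ is bounded and measurable. Then Carath\'eodory's existence theorem provides a closed-loop solution, and every solution extends to $[0,\infty)$.
\end{remark}

\begin{remark}
Coriolis terms grow with the speed, so one may prefer to assume the bound on $V_M$ only for $\norm v\le\bar v+\norm p$. This suffices if $V_M$ is locally Lipschitz. In the velocity step, $v$ lies within $\sqrt n\,f$ of that ball. On a compact time interval the bound is thus exceeded by at most a constant times $f$, which only enlarges $K$.
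\end{remark}

\section{Case Studies}
We show that each of (C1)--(C4) is needed, even when the other three are in force.

\subsection{A Planar Double Integrator}
Let $n=2$, $V=G=d=0$ and $V_M^{\max}=\bar d=0$. Take $\So=\T=\B(0,1)$, $s=\eta=x(0)=0$, and
\[
d_S=d_T=r_a=r_{\min}=r_{\max}=\epsilon=k_1=1,\qquad k_2=v_o=3,\qquad k_3=4 .
\]
Then $\bar c=5$ and $\bar r=8$. There is one obstacle, with $\delta(0)>1$, and it recedes according to $\dot o=-3m$. Let $w$ be $m$ rotated counterclockwise by a right angle. The equations for $(c,o)$ have a bounded continuous right side on $\{\delta>1\}$, and there $\dot\delta\ge3-k_1=2$. So a solution exists for all time, and it satisfies Assumption~\ref{as:reach}.

Put $u=[1,-1]^\top/\sqrt2$. For parameters $P>1$, $b>13$ and $0<\kappa\le1$, take
\begin{gather*}
M^{-1}=I-(1-\kappa)uu^\top,\qquad v(0)=bu,\qquad \underline m=\mu_1=\mu_2=1,\\
p=P\one,\qquad q=(P-1)\one,\qquad \bar v=\sqrt2P+13,\qquad \bar\tau=(1+a_r)\one .
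\end{gather*}
Conditions \eqref{eq:F1} and \eqref{eq:F2} hold. So does the printed inertia assumption, because $M^{-1}\bar\tau=\bar\tau$. Assumption~\ref{as:gain} holds if $\kappa=1$. Since $v_r(0)=0$, we have $|e(0)|\preceq p$ if $b=P$.

Any input with $|\tau|\preceq\bar\tau$ gives $|u^\top\ddot x|\le A:=\sqrt2\,\kappa(1+a_r)$, and hence $u^\top x(t)\ge bt-At^2/2$. By Lemma~\ref{lem:speed}, $\Gamma(t)\subseteq\B(0,r(0)+13t)$. Confinement at the time $t=(b-13)/A$ therefore requires
\begin{equation}\label{eq:stop}
(b-13)^2\le2\sqrt2\,\kappa\,(1+a_r)\,r(0).
\end{equation}

\subsection{Omitting One Correction}
Start from $P=b=14$, $\kappa=\nu=1$, $\delta(0)=2$ and $a_r=a_r^{\rm rep}$, for which Theorem~\ref{thm:main} applies. Each of the following changes gives up one correction and eventually violates \eqref{eq:stop}.
\begin{enumerate}
\item[(C1)] Drop the condition on $e(0)$ and let $b\to\infty$. The right side of \eqref{eq:stop} is fixed.
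\item[(C2)] Keep only the printed inertia assumption and let $\kappa\downarrow0$. The right side tends to $0$.
\item[(C3)] Delete the leading factor $\bar v$ from $a_r^{\rm rep}$ and let $P=b\to\infty$. The left side grows quadratically in $P$ and the right side only linearly.
\item[(C4)] Replace $\underline r$ by $r_{\min}$ in $a_r^{\rm rep}$, and let $\nu\downarrow\ln2$ and $\delta(0)\downarrow1$. Then $a_r$ is fixed and $r(0)\to0$.
\end{enumerate}
In each case no admissible input keeps the state in the tube. The same limits violate \eqref{eq:stop} when $a_r=a_r^{\rm pr}$, so each also refutes the statement as printed.

\section{Comparison}
Table~\ref{tab} sets the two proofs side by side.

\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs.}\label{tab}
\begin{tabular}{p{0.17\textwidth}p{0.43\textwidth}p{0.30\textwidth}}
\toprule
Step & Proof in \cite{UDJ} & This paper\\
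\midrule
Arrival & Lyapunov function, two norm comparisons, asymptotic and finite-time stability theorems & Integrate $\frac{d}{dt}|z_i|^{2/3}$\\[3pt]
Avoidance & Boundary limit, then two cases for the radius & Lemma~\ref{lem:inv}\\[3pt]
Bound on $\dot v_r$ & Magnitude and direction treated separately; presupposes the funnel bound & One Jacobian; holds at every state\\[3pt]
Velocity funnel & First exit, with upper and lower cases & Lemma~\ref{lem:inv}\\[3pt]
Confinement & First exit for the normalized error & Lemma~\ref{lem:inv}\\
\bottomrule
\end{tabular}
\end{table}

Two of the differences concern the logic. First, the original bound on $\dot v_r$ uses the funnel bound that it helps to prove, so it must be read up to a first exit time. Here a violation of size $f$ adds only $Kf$ to the estimate, and each step rests on completed ones.

Second, the original argument takes a first exit to force a strictly positive outward derivative. In general it forces only a nonnegative one, which gives no contradiction when the estimates hold with equality. Lemma~\ref{lem:inv} needs no strict inequality. It covers equality in \eqref{eq:F1} and \eqref{eq:F2}, the case $k_2=v_o$, and initial states on the boundary, with no further argument.

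\section{Conclusion and Future Work}
With four corrections, none of which can be omitted, the main theorem of \cite{UDJ} follows from three uses of a scalar inequality, one Jacobian bound and one integration. The proof also removes the constant $\theta$ from the torque condition. It would be useful to find feasibility conditions for the same controller when the inverse inertia is positive definite but not diagonally dominant.

\appendix
\section{Bounded Transformation}
\begin{proposition}\label{prop:phi}
The map $\Phi$ in \eqref{eq:vr} is $C^1$ on $\R^n$, with $\norm{D\Phi(y)}\le\alpha$ and $\norm{D\Phi(y)y}\le\beta$ for all $y$.
\end{proposition}

\begin{proof}
For $y=\xi u$ with $\xi>0$ and $\norm u=1$,
\[
D\Phi(y)=\Psi'(\xi)\,uu^\top+\frac{\Psi(\xi)}{\xi}\,(I-uu^\top).
\]
This matrix is symmetric. Its eigenvalues are among $\Psi'(\xi)$ and $\Psi(\xi)/\xi$, and both lie in $[0,\alpha]$, the second by the mean value theorem. Also $D\Phi(y)y=\xi\Psi'(\xi)u$, which has norm at most $\beta$. As $y\to0$, we have $\Phi(y)=\Psi'(0)y+o(\norm y)$ and $D\Phi(y)\to\Psi'(0)I$. So $\Phi$ is $C^1$ and the bounds hold at $0$ as well.
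\end{proof}

\end{document}
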